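# The Optimal Trade-off Between Time and Communication in Asynchronous Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, the smallest error that a distributed method can guarantee on a smooth nonconvex objective when both its running time and its number of transmitted vectors are limited. The result covers arbitrary fixed worker speeds and both identical and heterogeneous data. For $I$ equally fast workers with smooth sample losses, linear speedup to a small gradient norm $\varepsilon$ takes $\tilde\Theta\big(IL\Delta/(\sigma\varepsilon)+\sqrt I\,\delta\Delta/\varepsilon^2\big)$ vectors. Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the noise variance, and $\delta$ the Hessian dissimilarity. The best earlier guarantees are larger by a factor $I$ in the first term and $\sqrt I$ in the second. We prove that methods which synchronize all workers cannot avoid the factor $I$. Our algorithm stores stale gradient estimates of many ages and contacts more workers to correct the older ones. The lower bound holds for every randomized protocol, even when broadcasts from the server and reports of gradient norms are free.**

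## I. Introduction

Distributed training spends communication in order to save time. Ahmed, Ghosh, Wang, and Shroff [1] ask whether stale gradients can make this exchange cheaper. They measure a method by its elapsed time and by the number of vectors passed between the server and individual workers, and they charge nothing for scalars. Their algorithm, QASY, accepts and reuses a stale gradient while its norm is large compared with the distance that the model has since moved.

The analysis in [1] bounds neither of these two costs.¹ This leaves the underlying question open: *given $T$ units of time and $M$ vector transmissions, what is the best achievable accuracy, and how should stale gradients be used to achieve it?*

We answer this question up to logarithmic factors, including in the federated setting that [1] proposes as future work. Our contributions are as follows.

1. We give a formula for the minimax error in terms of $T$, $M$, the individual worker speeds, and the problem parameters.
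2. We introduce Tiered Stale-Gradient Reuse (TSR), which attains this error with point-to-point messages (Theorem 1). With identical data and smooth sample losses, an average of $\tilde O(1+L\Delta/(\sigma\varepsilon))$ vectors per worker is as good as unlimited communication, whatever the number and speeds of the workers (Corollary 2).
3. We prove the matching lower bound for arbitrary randomized protocols (Theorem 2). It allows local steps, arbitrary encodings, and transmission rules driven by free scalar reports.
4. We show that fully synchronized methods need $\tilde\Omega(I)$ times as many vectors as TSR. We also show that point-to-point methods cannot avoid one logarithmic factor (Theorem 3).

¹ The last rearrangement in the proof of Theorem 1 of [1] also leaves a term $2\sigma^2/B$, with $B$ the batch size, which does not decrease with the number of iterations. We use none of the theorems of [1].

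### A. Literature review

Earlier work falls into three groups.

- **Time with free communication:** Delay-robust rates appear in [2], [3], and [3] already discards gradients according to distance. Tyurin and Richtárik [4] found the optimal time under bounded variance. Rennala MVR [5] adds variance reduction, with upper and lower bounds that do not match in general. Limits on what data similarity can buy are studied in [6].
- **Synchronous rounds:** STEM [7], BVR-L-SGD [8], and CE-LSGD [9] combine variance reduction with local steps. The closest result is that of [9]. With $R$ rounds among all workers, its communication terms are $\delta\Delta/R+L\Delta/\sqrt{RT}$, at a cost of order $IR$ vectors. Lower bounds that force a choice between frequent communication and single-machine speed appear in [12] for convex problems and in [13] for random sparsification.
- **Client sampling:** With exact local gradients, $O(I+\sqrt I\delta\Delta/\varepsilon^2)$ contacts suffice; see [10] and its references. Khaled and Jin [11], working with strongly convex objectives, ask for lower bounds under client sampling and whether local work must be traded for communication.

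| Method | Vectors used for linear speedup |
|---|---|
| Parallel SPIDER [14], STEM [7] | $IK$ |
| BVR-L-SGD [8], CE-LSGD [9] | $I^2K/s+I\delta\Delta/\varepsilon^2$ |
| TSR (proposed) | $IK/s+\sqrt I\delta\Delta/\varepsilon^2$ |
| Lower bound for all protocols (this paper) | $IK/s+\sqrt I\delta\Delta/\varepsilon^2$ |

TABLE I: Equally fast workers with $L$-smooth sample losses. Here $K=L\Delta/\varepsilon^2$, $s=\sigma/\varepsilon$, and $1\ll I\le s\le K$. Logarithms are omitted.

Several of our tools are known. Normalized steps with gradient differences come from SPIDER [14], nested reference points from SNVRG [15], and their arrangement in a binary tree from private optimization [16]. Randomly rotated chains come from [17], and noise confined to the current link from [18]. We add the allocation of workers across the tree, and hard instances in which every link must be assembled from the computations of many workers.

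## II. Problem Setup

There are $I\ge2$ workers, who start from $x^0=0$ and seek a stationary point of
$$F(x)=\frac1I\sum_{i=1}^IF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .$$
The *error* of an output $\hat x$ is $\mathbb E\|\nabla F(\hat x)\|^2$. The system operates as follows.

1. **Computation:** Time is an integer. Worker $i$ computes one gradient $g_i(x,\xi)=\nabla f_i(x,\xi)$ at a time, and each takes $h_i$ units, where $h_1\le\dots\le h_I$ are positive integers. The worker chooses $x$, and either draws a fresh sample or reuses one of its earlier samples.
2. **Communication:** At each instant the workers exchange messages in consecutive steps, until a step passes in silence. Transmission takes no time. A message is an arbitrary vector in $\mathbb R^d$ or a bit. It may have any set of recipients and is counted once.
3. **Decisions:** Every choice of a worker is a measurable function of its observations and a shared random seed.

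A *$(T,M)$-protocol* ends by time $T$ with an output at some worker. It sends at most $M$ vectors and at most $\Gamma$ bits, where $\Gamma$ is arbitrary but independent of $d$. The bits model free reports, such as gradient norms at any fixed precision. A protocol is *point-to-point* if every vector has one recipient.

In our algorithm, worker 1 acts as the server. Relaying through a separate server doubles the number of vectors. In Theorem 2, transmissions by a separate server may be left uncounted. Such a server computes no gradients, so workers who hear all uploads can reproduce its messages.

We write $\ell_I=\lfloor\log_2I\rfloor+1$ and $\ell_T=\lceil\log_2(T+1)\rceil$. The letters $c,C$ denote positive universal constants. **Every fraction with zero denominator is $+\infty$, including $0/0$.**

## III. Tiered Reuse of Stale Gradients

**Intuition:** Consider identical workers of unit speed, and $K=L\Delta/\varepsilon^2$ steps of length $\varepsilon/L$. An estimate that is $m$ steps old was computed within distance $m\varepsilon/L$ of the current point. If the sample losses are smooth, about $m^2$ sampled gradient differences bring it up to date with accuracy $\varepsilon$.

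Suppose that this correction is made once every $m$ steps. It can then be given time about $mT/K$, so it needs about $mK/T$ workers. The cost is $K/T$ vectors per step, regardless of $m$. Summing over $m=1,2,4,\dots$ suggests $M\approx K^2/T$.

**Key component:** As in [1], the value of a stale gradient depends on the distance travelled since it was computed. TSR uses a bound on that distance to decide how many workers should correct it. Short corrections involve few workers or only the server. Slow workers take part only in long corrections.

**Algorithm:** The routine $\mathrm{Est}(t,w)$ contacts at most $\ell_Iw$ workers. Each contacted worker $i$ averages $\lfloor t/h_i\rfloor$ fresh samples of the requested quantity, and the server takes a weighted mean of the replies. Appendix VII-A specifies the workers and the weights.

**Algorithm 1** Tiered Stale-Gradient Reuse (TSR)

*Require:* budgets $T,M$, step length $\eta$, a power of two $\bar K\ge2$, and an integer $\lambda$.

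1. Estimate $\nabla F(x^0)$ with $\mathrm{Est}(T,I)$. Call the result $v^0$.
2. For $n=1,\dots,\bar K-1$:
   - Set $x^n=x^{n-1}-\eta v^{n-1}/\|v^{n-1}\|$, or $x^n=x^{n-1}$ if $v^{n-1}=0$.
   - Let $m$ be the largest power of two dividing $n$, and let $N=\lambda\bar K/m$.
   - Apply $\mathrm{Est}(T/N,\lceil M/N\rceil)$ to $g_i(x^n,\xi)-g_i(x^{n-m},\xi)$.
   - Add the result to the stored vector $v^{n-m}$ to obtain $v^n$.
3. Return a uniformly random iterate among the $\bar K/2$ iterates with the smallest $\|v^n\|$.

The schedule does not depend on the observed gradients, so it introduces no selection bias.

## IV. Convergence Analysis

We make three assumptions.

- **Assumption 1 (Smoothness and gap):** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$, where $L,\Delta>0$.
- **Assumption 2 (Noise):** The noise $e_i(x,\xi)=g_i(x,\xi)-\nabla F_i(x)$ has mean zero, and
$$\mathbb E\|e_i(x,\xi)\|^2\le\sigma^2,\qquad \mathbb E\|e_i(x,\xi)-e_i(y,\xi)\|^2\le\Lambda^2\|x-y\|^2 .$$
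- **Assumption 3 (Heterogeneity):** For some $\zeta\ge0$ and $0\le\delta\le\sqrt IL$, the differences $r_i=\nabla F_i-\nabla F$ satisfy
$$\frac1I\sum_i\|r_i(0)\|^2\le\zeta^2,\qquad \frac1I\sum_i\|r_i(x)-r_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

If all sample losses are $L$-smooth, one may take $\Lambda=L$ and $\delta\le L$. Identical data give $\delta=\zeta=0$. We allow $\Lambda=\infty$, which leaves only the variance bound used in [1].

For $0\le k<I$, define
$$D_k=\frac{k}{I-k},\qquad B_k(t,w)=\Big(\frac I{I-k}\Big)^2\sum_{i=k+1}^{\min\{k+w,I\}}\Big\lfloor\frac t{h_i}\Big\rfloor .$$
The number $D_k$ measures the heterogeneity needed to make the $k$ fastest workers uninformative. The number $B_k(t,w)$ is the effective batch size that $w$ of the others can produce in time $t$.

**Lemma 1.** *Suppose that worker $i$ can draw $\lfloor t/h_i\rfloor$ independent copies of a vector with mean $\mu_i$ and variance at most $b^2$. Let $\mu=\frac1I\sum_i\mu_i$ and assume $\frac1I\sum_i\|\mu_i-\mu\|^2\le a^2$. Let $0<\rho<\infty$ satisfy*
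$$\min\{a^2/D_k,\ b^2/B_k(t,w)\}\le\rho\qquad\text{for all }0\le k<I .$$
*Then there is an estimator $\hat\mu$ that uses at most $\ell_Iw$ workers, and only worker 1 if $w=1$, such that*
$$\mathbb E\|\hat\mu-\mu\|^2\le5\ell_I\rho+a^2I/w^2 .$$
*The last term can be omitted if $w\ge I$.*

The proof is in Appendix VII-A.

We now define the rate. For integers $T\ge1$, $M\ge I$, and $N\ge1$, put $B_{k,N}=B_k(T/N,\lceil M/N\rceil)$. Let $\mathcal E(T,M)=\max\{\mathcal E_0,\mathcal E_1,\mathcal E_2\}$, where
$$\begin{aligned}
\mathcal E_0&=\max_k\ \min\Big\{L\Delta,\ \frac{\zeta^2}{D_k},\ \frac{\sigma^2}{B_k(T,I)}\Big\},\\
\mathcal E_1&=\max_{N,k}\ \min\Big\{\frac{L\Delta}N,\ \frac{\delta\Delta}{N\sqrt{D_k}},\ \frac{\Lambda\Delta}{N\sqrt{B_{k,N}}},\ \frac{\sigma^2}{B_{k,N}}\Big\},\\
\mathcal E_2&=\frac{\sqrt I\,\delta\Delta}M .
\end{aligned}\tag{1}$$
The first term is the cost of estimating one gradient. The second is the cost of $N$ successive estimation problems that share both budgets. The third is the cost of repeatedly collecting information spread over all workers. Taking $N=T+1$ and $k=0$ gives the left inequality in
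$$L\Delta/(T+1)\le\mathcal E(T,M)\le L\Delta. \tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold. Set $\lambda=3\ell_I\ell_T$ and $\varepsilon^2=\lambda^2\mathcal E(T,M)$. If $L\Delta\le\varepsilon^2$, return $x^0$. Otherwise run TSR with $\bar K$ the least power of two that is at least $L\Delta/\varepsilon^2$, and with $\eta=\Delta/(\varepsilon\bar K)$. This is a point-to-point $(2T,3M)$-protocol, and*
$$\mathbb E\|\nabla F(\hat x)\|^2\le400\,\lambda^2\,\mathcal E(T,M).$$

The proof is in Appendix VII-B.

**Theorem 2.** *Fix the speeds and problem parameters, and let $d$ be at least a fixed polynomial in $I,T,M,\Gamma$. For every $(T,M)$-protocol there is an instance satisfying Assumptions 1–3 on which*
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\mathcal E(T,M).$$
*On this instance, both inequalities of Assumption 2 hold for every sample, without expectations.*

The proof is in Appendix VII-C.

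**Remark 1.** *TSR sends no scalar reports, while Theorem 2 allows any fixed number of them. Under Assumptions 1–3, screening gradients by their norms or by any other short score can therefore improve the dimension-free worst-case rate by at most logarithmic factors.*

## V. The Communication Cost of Speedup

**Equal speeds:** In this case the rate has a closed form.

**Corollary 1.** *If all $h_i=1$ and $\Lambda=L$, then $\mathcal E(T,M)$ is within constant factors of the minimum of $L\Delta$ and*
$$\frac{L\Delta}T+\frac{\sigma^2}{IT}+\Big(\frac{L\Delta\sigma}{IT}\Big)^{2/3}+\min\Big\{\frac{L\Delta}{\sqrt{MT}},\Big(\frac{L\Delta\sigma}T\Big)^{2/3}\Big\}+\frac{\sqrt I\delta\Delta}M .$$

Let $K=L\Delta/\varepsilon^2$ and $s=\sigma/\varepsilon$, with $1\le s\le K$, and suppose that the data are identical. One worker needs time of order $Ks$. A speedup $S$ with $C\le S\le\min\{I,s\}$ means $T=Ks/S$, and its cost is
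$$M=\tilde\Theta(K^2/T)=\tilde\Theta(SK/s).$$
The upper bound uses $\lceil S\rceil$ of the workers. At the largest speedup, $S=s$, TSR sends on average only polylogarithmically many vectors per model update, although $s$ workers contribute.

Smoothness of the noise is essential to this saving. When $\Lambda=\infty$, taking $N\approx cK$ in (1) shows that a large speedup $S$ over the serial time $Ks^2$ costs $\Omega(SK)$ vectors.

**Arbitrary speeds:** One communication budget suffices for every collection of speeds.

**Corollary 2.** *Let $\sigma>0$ and $\Lambda<\infty$. Suppose that error $\varepsilon^2$ can be guaranteed in every dimension in time $T$ with some finite number of vectors. Then TSR guarantees error $O(\ell_I^2\ell_T^2\varepsilon^2)$ in time $2T$ with*
$$O\Big(I+\frac{I\Lambda\Delta}{\sigma\varepsilon}+\frac{\sqrt I\delta\Delta}{\varepsilon^2}\Big)$$
*vectors.*

Both corollaries are proved in Appendix VII-D.

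**Restricted protocols:** Two natural restrictions give stronger lower bounds.

**Theorem 3.** *Let all $h_i=1$, $\Lambda=L$, and $\delta=\zeta=0$. Let $T=Ks/S$, where $C\le S\le s\le K$. Consider a $(T,M)$-protocol, with any $M\ge0$, that guarantees error $\varepsilon^2$ in sufficiently high dimension.*

*(a) If it sends vectors at no more than $R$ instants, then $R\ge cK^2/T$.*

*(b) If it is point-to-point, then $M\ge c\,(K^2/T)\log S$.*

The proof is in Appendix VII-E.

By part (a), a method in which all $I$ workers upload in every round needs $\Omega(I^2K/s)$ vectors for linear speedup. The corresponding term for CE-LSGD is thus optimal among such methods, and TSR improves on all of them by a factor $\tilde\Omega(I)$. By part (b), the logarithmic loss in Theorem 1 cannot be removed entirely.

## VI. Conclusion and Future Work

Formula (1) gives the trade-off among time, communication, and accuracy, up to logarithmic factors in the error and constant factors in the budgets. It is attained by keeping stale estimates and correcting them at many time scales.

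The exact power of the logarithm remains open. TSR uses the problem parameters and the worker speeds, and an adaptive version would be useful. Link latency, changing speeds, and convex objectives are further directions. We have not evaluated TSR experimentally.

## VII. Appendix

### A. Proof of Lemma 1

Write $n_i=\lfloor t/h_i\rfloor$ and $B_k=B_k(t,w)$. If $w=1$, use the sample mean of worker 1. Its mean squared error is at most $a^2I+b^2/n_1$, and the hypothesis at $k=0$ gives $b^2/n_1\le\rho$.

Let $w\ge2$. We choose disjoint groups $G$ of workers, with weights $\omega_G$ that sum to one. Independently in each group, select $\min\{w,|G|\}$ workers uniformly without replacement and average their sample means. Let $\hat\mu$ be the weighted sum of these averages. Put $\omega_i=\omega_G/|G|$ for $i\in G$, and $\omega_i=0$ outside the groups.

The mean squared error has three parts. By Cauchy–Schwarz, the squared bias is
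$$\Big\|\sum_i(\omega_i-1/I)(\mu_i-\mu)\Big\|^2\le a^2\Big(I\sum_i\omega_i^2-1\Big). \tag{3}$$
The variance from selecting workers comes only from groups with $|G|>w$, so it vanishes if $w\ge I$. It is at most
$$\sum_{G:|G|>w}\frac{\omega_G^2}{w|G|}\sum_{i\in G}\|\mu_i-\mu\|^2\le\frac{a^2I}{w^2}.$$
The variance from the samples is at most
$$\sum_G\frac{\omega_G^2\,b^2}{\min\{w,|G|\}\,\min_{i\in G}n_i}. \tag{4}$$

Let $p\le I$ be the least positive integer with $a^2(I-p)/p\le\rho$. For $k<p$ we have $a^2/D_k>\rho$, so $B_k>0$ and $b^2\le\rho B_k$. In particular, $n_p\ge1$. Both constructions below have $\omega_i\le1/p$ for all $i$, so (3) is at most $\rho$.

*Case $p\le I/2$.* Use the group $\{1,\dots,p\}$ with weight $pn_p/Z$. For each $i$ with $p<i\le\min\{p+w-1,I\}$ and $n_i>0$, also use the singleton $\{i\}$ with weight $n_i/Z$. Here $Z$ normalizes the weights.

Let $Y=\sum_{i=p}^{\min\{p+w-1,I\}}n_i$. Then $b^2\le\rho B_{p-1}\le4\rho Y$ and $Y\le\min\{Z,wn_p\}$. A fully selected group contributes $\omega_Gb^2/Z$ to (4). If the first group is subsampled, it contributes $\omega_G^2b^2/(wn_p)$. Each contribution is at most $4\rho\omega_G$, so (4) is at most $4\rho$. At most $2w\le\ell_Iw$ workers are used.

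*Case $p>I/2$.* Use the nonempty groups among
$$G=\{i\le p:\ 2^l\le I-i+1<2^{l+1}\},\qquad0\le l<\ell_I,$$
with weights $|G|/p$. Let $i$ be the largest index in a group, and put $q=I-i+1\ge|G|$. Then
$$b^2\le\rho B_{i-1}\le\rho(I/q)^2\min\{w,q\}\,n_i .$$
The function $u\mapsto u^2/\min\{w,u\}$ is increasing, so the group contributes at most $\rho I^2/p^2\le4\rho$. Thus (4) is at most $4\ell_I\rho$, and at most $\ell_Iw$ workers are used.

Adding the three parts proves the lemma. □

### B. Proof of Theorem 1

Write $\mathcal E=\mathcal E(T,M)$. If $L\Delta\le\varepsilon^2$, the claim follows from $\|\nabla F(0)\|^2\le2L\Delta$. Otherwise $2\le\bar K<2L\Delta/\varepsilon^2$, and (2) gives $\log_2\bar K\le\ell_T$.

*Resources.* Initialization takes time at most $T$ and at most $2I\le2M$ vectors. There are at most $\ell_T$ values of $m$, and each occurs $\bar K/(2m)=N/(2\lambda)$ times. One correction takes time at most $2T/N$. All corrections together therefore take time at most $\ell_TT/\lambda\le T$.

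Let $w=\lceil M/N\rceil$. A correction with $w=1$ sends nothing. Otherwise $w\le2M/N$, and each contacted worker receives two points and returns one vector. The corrections send at most
$$\ell_T\cdot\frac N{2\lambda}\cdot3\ell_I\cdot\frac{2M}N=M$$
vectors.

*Estimation error.* Condition on the history before a correction. Its two points are within distance $r=m\eta=\lambda\Delta/(\varepsilon N)$. We apply Lemma 1 with $a=\delta r$ and $b=\min\{\Lambda r,2\sigma\}$.

Since $N\le\lambda\bar K$, we have $L\Delta/N>\varepsilon^2/(2\lambda)\ge\mathcal E$. For each $k$, one of the other three entries in $\mathcal E_1$ is therefore at most $\mathcal E$. Using $\varepsilon^2=\lambda^2\mathcal E$, the three cases give, respectively,
$$a^2/D_k\le\mathcal E,\qquad b^2/B_{k,N}\le\mathcal E,\qquad b^2/B_{k,N}\le4\mathcal E .$$
Also $a^2I/w^2\le(\lambda/\varepsilon)^2\mathcal E_2^2\le\mathcal E$. With $\rho=4\mathcal E$, the correction has mean squared error at most $21\ell_I\mathcal E$.

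The same bound holds for $v^0$. There we take $a=\zeta$, $b=\sigma$, and $\rho=\mathcal E$, which is allowed because $\mathcal E_0\le\mathcal E<L\Delta$.

Passing from $n$ to $n-m$ deletes one binary digit equal to 1. Hence $e^n=v^n-\nabla F(x^n)$ is a sum of at most $\ell_T+1\le2\ell_T$ estimation errors. By Minkowski's inequality and $\ell_I\ge2$,
$$\mathbb E\|e^n\|^2\le84\,\ell_T^2\ell_I\mathcal E\le5\varepsilon^2 . \tag{5}$$

*Descent.* Define $x^{\bar K}$ by one more step. Smoothness gives
$$F(x^{n+1})\le F(x^n)-\eta\|\nabla F(x^n)\|+2\eta\|e^n\|+L\eta^2/2,$$
and this also holds when $v^n=0$. Let $\bar e$ be the average of $\|e^n\|$ over $0\le n<\bar K$. Summing shows that, on every execution, the average of $\|\nabla F(x^n)\|$ is at most $3\varepsilon/2+2\bar e$. The average of $\|v^n\|$ is then at most $3\varepsilon/2+3\bar e$.

Each of the $\bar K/2$ smallest values of $\|v^n\|$ is at most twice this average. The output index $\hat n$ therefore satisfies
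$$\|\nabla F(x^{\hat n})\|\le3\varepsilon+6\bar e+\|e^{\hat n}\|.$$
By (5), $\mathbb E\bar e^2\le5\varepsilon^2$ and $\mathbb E\|e^{\hat n}\|^2\le\frac2{\bar K}\sum_n\mathbb E\|e^n\|^2\le10\varepsilon^2$. Since $3+6\sqrt5+\sqrt{10}<20$, the theorem follows. □

### C. Proof of Theorem 2

We construct a chain whose links consist of $W$ hidden directions. A sample reveals at most one new direction, and progress requires more than half of the current link.

**1) The losses.** Fix a smooth function $\psi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and increases strictly in between. Fix a smooth nondecreasing $\phi:\mathbb R\to[-2,2]$ with $\phi(z)=z$ on $[-1,1]$ and with $\phi'$ compactly supported.

Let $y=(y_{j,l})$ have $J$ blocks of $W$ coordinates, and put $z_{j,l}=\sqrt Wy_{j,l}$. With $a_0=1$, define
$$a_j=\frac1W\sum_l\psi(2z_{j,l}-1),\qquad b_j=2+\frac1W\sum_l\phi(z_{j,l}),\qquad\theta_j=\psi(8a_{j-1}-5),$$
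$$q_j=\sum_{j'\ge j}\psi(8a_{j'}-4)^2,\qquad G_j=\theta_j\big(1-\psi(q_j)\big).$$
Set
$$H=-\sum_{j=1}^J\theta_jb_j,\qquad P=-\sum_{j=2}^JG_jb_j,$$
$$Q_l=-\sum_{j=2}^JG_j\Big(\sqrt W\phi(y_{j,l})-\frac1{\sqrt W}\sum_{l'}\phi(y_{j,l'})\Big).$$
Note that $\sum_lQ_l=0$.

Let $U\in\mathbb R^{d\times JW}$ have orthonormal columns $u_{j,l}$. Let $r_0=C_1J$ for a large constant $C_1$, and let $\kappa(x)=1-\psi(\|x\|^2/r_0^2-1)$. For a function $A$ of $y$, write $\tilde A(x)=\kappa(x)A(U^\top x)$. The objective and the losses are
$$F=\tilde H+\|x\|^2/8,\qquad f_{\alpha,l}=F+(\alpha-1)\tilde P+\alpha\tilde Q_l\quad(\alpha\ge0).$$

**Lemma 2.** *With $y=U^\top x$, the following hold.*

*(i) $F$ is $C$-smooth and $F(0)-\inf F\le4J$.*

*(ii) The gradient and Hessian of $\tilde P$ have norm at most $C$. Those of $\tilde Q_l$ have norm at most $C\sqrt{W-1}$. Both functions vanish near the origin.*

*(iii) If $\|x\|\ge r_0$ or $a_J\le1/2$, then $\|\nabla F(x)\|^2\ge1/64$.*

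*(iv) Let $j\ge2$, and let the index set $X$ consist of all blocks before $j$ and at most half of block $j$. Suppose that $\|x\|>2r_0$, or that $|z_p|<1/2$ for all $p\notin X$. Then $\nabla f_{\alpha,l}(x)$ is unchanged when the columns outside $X\cup\{(j,l)\}$ are replaced by zero. If $\alpha=0$, all columns outside $X$ may be replaced by zero.*

*Proof.* (i) As functions of $y$, each of $a_j,b_j,\theta_j$ has value, gradient, and Hessian bounded by $C$. Each term of $H$ involves at most two adjacent blocks. Hence $\|\nabla^2H\|\le C$, $\|\nabla H\|\le CJ$, and $-4J\le H\le0$. The claim follows from $\|\nabla\kappa\|\le C/r_0$ and $\|\nabla^2\kappa\|\le C/r_0^2$.

(ii) Call $j$ *active* at $y$ if $a_{j-1}>5/8$ and $q_j<1$. The second condition forces $a_{j'}<5/8$ for all $j'\ge j$, so at most one index is active. For an inactive index, $G_j$ vanishes at $y$ together with all its derivatives.

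We have $\|\nabla q_j\|^2\le Cq_j$, and $\nabla^2q_j$ is block diagonal with bounded blocks. So the active $G_j$ has bounded value, gradient, and Hessian. For the bracket in $Q_l$, these three quantities are at most $C\sqrt W$, and the bracket is zero if $W=1$. The product rule gives the stated bounds. Near the origin, $\theta_j=0$ for all $j\ge2$.

(iii) We have $\|\nabla\tilde H\|\le CJ$, with $C$ independent of $C_1\ge1$. For $\|x\|\ge r_0$ this gives $\|\nabla F\|\ge r_0/4-CJ\ge1$ once $C_1$ is large.

Otherwise $\kappa=1$ near $x$. Let $j$ be the first index with $a_j<3/4$. Then $\theta_j=1$, and more than $W/4$ indices $l$ have $z_{j,l}<1$. All the functions $\theta_{j'}$ and $b_{j'}$ are nonnegative and nondecreasing in every coordinate. For each such $l$, therefore,
$$\langle u_{j,l},\nabla F(x)\rangle\le\frac{-\phi'(z_{j,l})+z_{j,l}/4}{\sqrt W}\le-\frac1{4\sqrt W}.$$
Squaring and summing proves the claim.

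(iv) If $\|x\|>2r_0$, the gradient is $x/4$. Otherwise consider the open set of $y$ on which $|z_p|<1/2$ for all $p\notin X$. There $a_{j'}\le1/2$ for all $j'\ge j$. Consequently $G_j=\theta_j$, the terms with index above $j$ vanish, and the terms with index below $j$ depend only on blocks before $j$.

The $j$-th term of $H+(\alpha-1)P+\alpha Q_l$ is
$$-\alpha\theta_j\Big[2+\sqrt W\phi(y_{j,l})+\sum_{l'}\Big(\frac{\phi(z_{j,l'})}W-\frac{\phi(y_{j,l'})}{\sqrt W}\Big)\Big].$$
The summands with $(j,l')\notin X$ vanish, because $\phi$ is the identity on $[-1,1]$. Thus only the stated coordinates appear. Setting the other coordinates to zero keeps $y$ in the open set, which proves the claim. □

**2) What a protocol can learn.** Suppose that every sample loss of worker $i$ has the form $f_{\alpha_i,l}$. The *pattern* of an execution is the ordered list of its events: gradient starts and completions, messages, and the output. It records times, exchange steps, workers, recipients, bit values, and sample labels $l$. It omits query points and all vector contents. We consider only patterns that respect the budgets and computation times. The logarithm of their number is bounded by a polynomial in $I,T,M,\Gamma,\log W$.

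A pattern assigns to each worker a *level* $j$ and a set of *exposed* indices. This set consists of all blocks before $j$ and at most half of block $j$. Initially every level is 2 and only block 1 is exposed. There are three update rules.

- A gradient of $f_{\alpha,l}$ with $\alpha>0$, started at level $j\le J$, exposes $(j,l)$ to its worker on completion.
- A vector exposes to its recipients everything that is exposed to its sender.
- Once more than half of a block is exposed to a worker, the whole block becomes exposed to that worker, and its level rises.

*Phase $j$* is the period in which the highest level is $j$, including the event that ends it. The chain is *finished* if phase $J$ ends.

**Lemma 3.** *Let $U$ be uniformly random, and let $d$ be at least a fixed polynomial in $I,T,M,\Gamma,J,W$. With probability at least $1/2$, either the chain is finished or $\|\nabla F(\hat x)\|^2\ge1/64$.*

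*Proof.* Fix the seed and the samples, which are independent of $U$. For each pattern, define a *replay* that follows the events and bit values of that pattern. Query points, vectors, and the output are computed by the protocol's rules from the replayed observations, and are zero where the rules are undefined. Each gradient is computed with columns zeroed as in Lemma 2(iv), where $X$ is the worker's exposed set at the start of that gradient.

By induction, all that a worker observes in a fixed replay is a function of its exposed columns. Let $x$ be one of its queries or its output, and let $p$ be an unexposed index. Given the exposed columns, $u_p$ is uniform on the unit sphere of a subspace of dimension at least $d-JW$. The spherical cap bound gives
$$\Pr\Big(\|x\|\le2r_0,\ \sqrt W|\langle u_p,x\rangle|\ge\tfrac12\Big)\le2\exp\Big(-\frac{d-JW}{32r_0^2W}\Big).$$
Take a union bound over patterns, points, and indices. For $d$ as stated, none of these events occurs with probability at least $1/2$.

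In that case, Lemma 2(iv) and induction on events show that the true execution equals the replay of its own pattern. If the chain is unfinished, at least half of block $J$ is unexposed to the worker that gives the output. Then $\|\hat x\|>2r_0$ or $a_J\le1/2$, and Lemma 2(iii) applies. □

Replacing each loss $f$ by $(\gamma^2/\beta)f(\beta x/\gamma)$ multiplies gradients by $\gamma$, Hessians by $\beta$, and the gap by $\gamma^2/\beta$. If no pattern finishes the chain, averaging over $U$ gives a fixed scaled instance with error at least $\gamma^2/128$. It remains to choose an instance for each term of (1). We may assume that the term is positive.

**3) The term $\mathcal E_1$.** Fix a maximizing pair $(N,k)$, which has $N\le T+1$. Put $w=\lceil M/N\rceil$, $B=B_{k,N}$, and
$$Y=\sum_{i=k+1}^{\min\{k+w,I\}}\Big\lfloor\frac T{Nh_i}\Big\rfloor,\qquad W=\max\{1,2Y\},\qquad J=2N+1 .$$
Let $\alpha_i=0$ for $i\le k$, and $\alpha_i=I/(I-k)$ for $i>k$. Worker $i$ has loss $f_{\alpha_i,\xi}$, with $\xi$ uniform on $\{1,\dots,W\}$.

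Then $F_i=F+(\alpha_i-1)\tilde P$. The numbers $\alpha_i-1$ have mean zero and mean square $D_k$. The noise is $\alpha_i\nabla\tilde Q_\xi$, whose norm and Lipschitz constant are at most $C\sqrt B$. By Lemma 2, all assumptions hold after scaling with
$$\beta=c\min\Big\{L,\frac\delta{\sqrt{D_k}},\frac\Lambda{\sqrt B}\Big\},\qquad\gamma^2=\min\Big\{\frac{\beta\Delta}{4J},\frac{c\sigma^2}B\Big\}.$$
This $\gamma^2$ is at least a constant times $\mathcal E_1$.

Suppose that a pattern completes all $2N$ phases. Fewer than $N$ of them last longer than $T/N$. At most $N$ contain $M/N$ or more vectors. Hence some phase $j$ lasts at most $T/N$ and contains at most $w-1$ vectors.

Consider the worker that ends this phase. Each index of block $j$ that it collected came from a gradient started and completed in the phase. That gradient was computed by the worker itself or by one of at most $w-1$ senders. Only workers $i>k$ contribute, so there are at most $Y\le W/2$ such indices. The phase cannot have ended, a contradiction.

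**4) The term $\mathcal E_2$.** Take $W=I$ and $J=\lfloor3M/I\rfloor+2\le5M/I$. Give worker $i$ the deterministic loss $f_{1,i}=F+\tilde Q_i$. Since $\delta\le\sqrt IL$, the assumptions hold with $\beta=c\delta/\sqrt I$ and $\gamma^2=\beta\Delta/(4J)$. This $\gamma^2$ is at least a constant times $\mathcal E_2$.

During phase $j$, the index $(j,i)$ can originate only at worker $i$. Ending the phase therefore requires vectors from at least $\lfloor I/2\rfloor\ge I/3$ workers. Since $J-1>3M/I$, no pattern finishes the chain.

**5) The term $\mathcal E_0$.** Fix a maximizing $k$, and choose $\alpha_i$ as in part 3. Use a single block with $W=\max\{1,2\sum_{i>k}\lfloor T/h_i\rfloor\}$, a uniform label $\xi$, and the losses
$$f_i(x,\xi)=\tfrac12\|x\|^2-\alpha_i\sqrt W\langle u_\xi,x\rangle .$$
Here $\nabla F(x)=x-W^{-1/2}\sum_lu_l$, and the gap is $1/2$. The noise and the differences $r_i$ do not depend on $x$. The squared noise norm is $\alpha_i^2(W-1)\le2B_k(T,I)$, and the mean of $\|r_i\|^2$ is $D_k$. Thus $\beta=L$ and $\gamma^2=\mathcal E_0/2$ are admissible.

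A gradient involves only the column $u_\xi$, and no column if $i\le k$. So at most $W/2$ columns are ever involved. The replay argument of Lemma 3 applies with $r_0=1$. With probability at least $1/2$, the unscaled output has $\|\hat x\|>2$, or has $\sqrt W\langle u_l,\hat x\rangle<1/2$ for at least half of the indices $l$. In both cases $\|\nabla F(\hat x)\|^2\ge1/8$.

In all three instances, $J$ and $W$ are polynomial in $I,T,M$. This proves Theorem 2. □

### D. Proofs of the corollaries

*Corollary 1.* For equal speeds, $B_k\ge B_0$, so both maxima in (1) occur at $k=0$. Thus $\mathcal E_0=\min\{L\Delta,\sigma^2/(IT)\}$. The values $N>T$ contribute $L\Delta/(T+1)$ to $\mathcal E_1$. If $\sigma=0$, the other values contribute nothing, so assume $\sigma>0$.

For $N\le T$, we have $B_{0,N}\ge1$ and $B_{0,N}\asymp\min\{IT/N,\max\{T/N,MT/N^2\}\}$. The contribution of $N$ is therefore of order $\max\{u(N),v(N)\}$, where
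$$u(N)=\min\Big\{\frac{L\Delta}{\sqrt{NIT}},\frac{\sigma^2N}{IT}\Big\},\qquad v(N)=\min\Big\{\frac{L\Delta}{\sqrt{NT}},\frac{\sigma^2N}T,\frac{L\Delta}{\sqrt{MT}},\frac{\sigma^2N^2}{MT}\Big\}.$$
Take geometric means of the first two entries, with weights $2/3$ and $1/3$. This bounds $u$ by the third term of the corollary and $v$ by the fourth.

These bounds are attained at $N_1=(L^2\Delta^2IT/\sigma^4)^{1/3}$ and $N_2=\max\{M,(L^2\Delta^2T/\sigma^4)^{1/3}\}$, respectively. Rounding a value in $[1,T]$ to an integer loses only a constant factor. If $N_1$ or $N_2$ exceeds $T$, the corresponding bound is at most $L\Delta/T$. If $N_1<1$, its bound is at most $\sigma^2/(IT)$. Together with (2), this proves the claim. □

*Corollary 2.* Let $B^\infty_{k,N}=B_k(T/N,I)$. By Theorem 2, there is $\varepsilon_1=\Theta(\varepsilon)$ such that $\mathcal E_0\le\varepsilon_1^2$ and every minimum in $\mathcal E_1$, computed with $B^\infty$, is at most $\varepsilon_1^2$. Choose
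$$N_0=\max\{1,\lceil\Lambda\Delta/(\sigma\varepsilon_1)\rceil\},\qquad M=IN_0+\lceil\sqrt I\delta\Delta/\varepsilon_1^2\rceil .$$
Then $\mathcal E_2\le\varepsilon_1^2$.

Fix $(N,k)$ and let $w=\lceil M/N\rceil$. If $k+w\ge I$ or $h_{k+w}>T/N$, then $B_{k,N}=B^\infty_{k,N}$ and the minimum is at most $\varepsilon_1^2$. Otherwise $N>N_0$, and each floor in $B_{k,N}$ is at least half its argument. Since the speeds are sorted,
$$B_{k,N}\ge\frac12\cdot\frac{N_0}N\cdot\frac wI\,B^\infty_{k,N_0}\ge\frac12\Big(\frac{N_0}N\Big)^2B^\infty_{k,N_0}. \tag{6}$$

One of the four entries at $(N_0,k)$ is at most $\varepsilon_1^2$. If it is the first or second, the same holds at $(N,k)$. If it is the fourth, then the third is also at most $\varepsilon_1^2$, by the choice of $N_0$. If it is the third, (6) bounds the third entry at $(N,k)$ by $\sqrt2\varepsilon_1^2$. Hence $\mathcal E(T,M)\le\sqrt2\varepsilon_1^2$, and Theorem 1 applies. □

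### E. Proof of Theorem 3

The hypotheses give $T\ge K$.

*(a)* Use part 3 of Appendix VII-C with $k=0$, $w=1$, and $N=\max\{2R,\lceil C_2T/s^2\rceil\}$, for a large constant $C_2$. Every completed phase lasts at least one time unit, so each instant meets at most two phases. Thus at most $2R\le N$ phases contain a vector. A finished chain would have a phase of length at most $T/N$ with no vector, which is impossible as before. Therefore
$$\varepsilon^2\ge c\min\{L\Delta/N,\ L\Delta/\sqrt{NT},\ \sigma^2N/T\}.$$
The choice of $C_2$ excludes the last entry. Since $T\ge K$, we obtain $N\ge c'K^2/T=c'SK/s$ for a constant $c'>0$. For large $S$, this exceeds $\lceil C_2T/s^2\rceil=\lceil C_2K/(sS)\rceil$. Hence $N=2R$, which proves (a).

*(b)* We run chains of many scales at once. Fix a small constant $c_1$, and let $m$ range over the powers of two in $[16T/(c_1K),\,c_1s]$. For large $S$, there are $\nu\ge\frac12\log_2S$ such values. For each $m$, take a chain with losses $f_{1,\xi}$, a uniform label $\xi$, and
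$$W=m^2,\quad N_m=\lfloor c_1K/m\rfloor\ge\frac{c_1K}{2m},\quad J=2N_m+1,\quad\beta=\frac{cL}m,\quad\gamma^2=\frac{300\varepsilon^2}\nu .$$
Place the chains on disjoint groups of variables, with independent rotations and labels, and add their losses.

The Hessians are block diagonal, so both smoothness conditions hold. For small $c_1$, each chain has gap at most $\Delta/\nu$ and squared noise norm at most $\sigma^2/\nu$. The instance is therefore admissible.

The proof of Lemma 3 applies to all chains at once, with separate exposed sets and one union bound. If every pattern left at least half of the chains unfinished, the error would be at least $\frac12\cdot\frac\nu2\cdot\frac{\gamma^2}{64}>\varepsilon^2$. So some pattern finishes at least $\nu/2$ chains. Fix this pattern.

A *gap* is an interval between two consecutive events at which the same worker sends or receives a vector. The protocol is point-to-point, so there are at most $2M$ gaps.

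For a finished chain, split the phases into $N_m$ windows, each made of two consecutive phases $j-1$ and $j$. At least $N_m/2$ windows have length at most
$$\tau_m=\frac{4Tm}{c_1K}\le\frac{m^2}4 .$$
In such a window, the worker that ends phase $j$ collects more than $m^2/2$ indices of block $j$. It computes at most $m^2/4$ gradients itself. So at least $m^2/4$ of these indices come from distinct gradients of other workers.

The worker that computed such a gradient must send a vector later in the window. It must also have received a vector in the window before starting that gradient. Otherwise it would hold at most $m^2/4$ indices of block $j-1$ and could not be at level $j$. Each of these gradients thus lies in a gap contained in the window.

A gap of length $g$ contains at most $g$ gradients. Summing over windows gives
$$\frac1m\sum_{\text{gaps with }g\le\tau_m}g\ \ge\ \frac1m\cdot\frac{N_m}2\cdot\frac{m^2}4\ \ge\ \frac{c_1K}{16}.$$
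Now sum over the finished chains. A gap of length $g>0$ is counted only for powers of two $m\ge c_1Kg/(4T)$, so its total contribution is at most $8T/(c_1K)$. Therefore
$$2M\cdot\frac{8T}{c_1K}\ge\frac\nu2\cdot\frac{c_1K}{16},$$
which proves (b). □

## References

[1] Y. Ahmed, A. Ghosh, C.-C. Wang, and N. B. Shroff, "Communication efficient asynchronous stochastic gradient descent."

[2] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," *NeurIPS*, 2022.

[3] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," *NeurIPS*, 2021.

[4] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[5] Z. Tovmasyan, A. Maranjyan, and P. Richtárik, "Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction," arXiv:2605.08871, 2026.

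[6] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[7] P. Khanduri *et al.*, "STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning," *NeurIPS*, 2021.

[8] T. Murata and T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," *ICML*, 2021.

[9] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[10] X. Jiang, A. Rodomanov, and S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327, 2025.

[11] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," arXiv:2209.02257, 2022.

[12] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

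[13] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[14] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *Journal of Machine Learning Research*, 2020.

[16] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.
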